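\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,bm,geometry,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\med}{med}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ind}[1]{\mathbf{1}\lbrace#1\rbrace}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\be}{\bm e}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bB}{\bm B}
\newcommand{\bE}{\bm E}
\newcommand{\bV}{\bm V}
\newcommand{\bX}{\bm X}
\newcommand{\bbeta}{\bm \beta}
\newcommand{\bepsilon}{\bm \epsilon}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
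\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Minimax estimation of ultra high-dimensional cointegrating regressions with infinite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate for estimating a sparse cointegrating vector when the number of integrated regressors $N$ may grow exponentially in a power of the sample size $T$ and the data need not have finite variance. With $s$ relevant regressors and innovations of tail index $\alpha\in(0,2]$, the rate in the $L_\alpha$-norm is $(s\log(\ee N/s)/T)^{1/2+1/\alpha}$. Our estimator attains this rate without moment or exogeneity conditions on the equilibrium error. It runs in polynomial time if $\alpha>1$, where the regressors may share jumps, and for every $\alpha$ if they are independent. The usual restricted eigenvalue condition cannot deliver such a result. Under polynomial tails the restricted eigenvalue is exactly zero once $N$ exceeds a power of $T$, and the lasso is inconsistent for every penalty. We replace it by a truncated condition that remains valid.\\

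\textit{JEL-Codes}: C13, C32, C55
\end{abstract}

\section{Introduction}

Cointegrating regressions are attractive because their coefficients can be estimated at a fast rate, even when the regressors are endogenous. \citet{Wijler2022} studied how much of this property survives when $s$ relevant regressors are hidden among $N$ random walks of length $T$. He verified a restricted eigenvalue condition (REC) for Gaussian random walks and concluded that the lasso is consistent even for exponentially large $N$. He also remarked that normality is imposed for its rotational invariance rather than for its tails. However, prices, exchange rates and commodity series have heavy tails, and a large panel of them is bound to contain very large jumps. We ask what remains of ultra high-dimensional super-consistency for such data. It turns out that the REC and the lasso break down completely, while the estimation problem itself becomes \textit{easier}.

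The high-dimensional theory for integrated regressors has been developed under light tails. Following the moderate-dimensional analysis of \citet{Smeekes2021}, \citet{Wijler2022} obtains the $L_1$-rate $s^3\log^2N/T^{1-\xi}$, $\xi>0$. \citet{Mei2024} improve this to $s^2/T$ times a power of $\log N$. They allow for linear processes with sub-exponential shocks, provided that $N$ is polynomial in $T$ and $s$ grows more slowly than $T^{1/4}$. Building on their framework, \citet{Gao2024} treat local unit roots and inference, and \citet{Chen2026} use folded concave penalties to handle cointegration among the regressors.

Heavy tails have been studied in two other settings. For a fixed number of integrated series with tail index $\alpha<2$, least squares is $T$-consistent if the error has the same index \citep{Paulauskas1998}, whereas M-estimators can reach the rate $T^{1/2+1/\alpha}$ \citep{Knight1989,Knight1991,Phillips1995}. \citet{Barigozzi2024} determine the number of common trends in such data. For sparse regression with independent observations, \citet{Lecue2017} show that $\ell_1$-minimization needs about $\log N$ moments to work at the optimal sample size, and \citet{Mendelson2018} shows that normalizing the columns does not restore uniform recovery. Positive results under weak moment conditions rely on rescaling, weighting or truncating the design \citep{Oliveira2016,Loh2017,Wei2018}, and \citet{Li2013} use independent stable measurements for exact recovery. None of these results gives a rate for high-dimensional integrated data with infinite variance.

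We show that the minimax rate for this problem is
\begin{equation}\label{eq:rate}
\lVert\hat\bbeta-\bbeta\rVert_\alpha\asymp\sigma\left(\frac{s\log(\ee N/s)}{T}\right)^{1/2+1/\alpha},
\end{equation}
where $\sigma$ is the scale of the equilibrium error and $\alpha=2$ stands for finite variance. The only growth restriction is $s\log(\ee N/s)=o(T)$. The error needs no moments and may depend on the regressors in any way. The tail index may also differ across series, and the lower bound holds for each individual innovation law that we consider. Our estimator needs neither $\sigma$ nor the tail indices, apart from a lower bound on the latter. It runs in polynomial time if $\alpha>1$, in which case the regressors may be contemporaneously and serially dependent, and for all $\alpha>0$ if they are independent. For $\alpha=2$ it has the $L_1$-rate $s^{3/2}\log(\ee N/s)/T$, which improves on the lasso rates above while using only two moments.

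The main tool is a truncated REC, which implies that a bounded, $\ell_0$-penalized loss has no spurious coordinatewise minima below a fixed level. Several ingredients are borrowed. The reduction of a random walk to about $s\log N$ low-frequency observations appears in \citet{Mei2024}, and local medians are used in nonparametric regression by \citet{Brown2008}. Shrinking the scale of a non-convex loss in steps goes back to \citet{Blake1987}, and $\ell_0$-penalized coordinate descent is studied by \citet{Hazimeh2020}. Adding up the gains of single-coordinate moves is the standard way to analyse greedy methods for convex losses \citep{Shalev2010,Das2011}.

Section \ref{sec:REC} shows that the usual REC fails and establishes its replacement. Section \ref{sec:est} presents the estimator, its error bound and the matching lower bound. Section \ref{sec:conclusion} concludes, and all proofs are in the appendix.

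We write $\norm{\bv}_p=(\sum_j\abs{v_j}^p)^{1/p}$ for every $p>0$, and $\norm{\bv}_0$ for the number of non-zero entries of $\bv$. A subscript $J$ selects the entries of a vector, or the columns of a matrix, indexed by $J$. Further, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. Averages over $k=1,\ldots,K$ are denoted by $\E_K[f_k]=K^{-1}\sum_{k}f_k$.

\section{Restricted eigenvalues for heavy-tailed integrated time series}\label{sec:REC}

Let $\bx_t=\sum_{i=1}^t\bepsilon_i$ be an $N$-dimensional random walk, let $\bX=(\bx_1,\ldots,\bx_T)'$ and let $1\le s\le N$. Up to scaling, the restricted eigenvalue of \citet{Bickel2009} is
\begin{equation*}
\kappa(\bX,s,c_0)=\min\left\lbrace\frac{\norm{\bX\bw}_2}{\norm{\bw_J}_2}:\ \abs{J}\le s,\ \bw\neq\bm0,\ \norm{\bw_{J^c}}_1\le c_0\norm{\bw_J}_1\right\rbrace .
\end{equation*}
A lasso solution is any minimizer of $\norm{\by-\bX\bb}_2^2+\lambda_T\norm{\bb}_1$. The next result adapts the spiky-column argument of \citet{Lecue2017}.

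\begin{theorem}\label{Thm:fail}
Let the entries $\epsilon_{j,t}$ be i.i.d., and let $M_T>0$ satisfy $\Prob(\sum_{t\le T}\abs{\epsilon_{1,t}}\le M_T)\to1$. Suppose that $N\Prob(\abs{\epsilon_{1,1}}>2M_T)\ge4\log T$. Then, with probability tending to one, $\kappa(\bX,s,c_0)=0$ for all $s\ge1$ and $c_0\ge1$. Moreover, for any deterministic $\bbeta$, every lasso solution $\tilde\bbeta$ satisfies
\begin{equation*}
\lVert\tilde\bbeta-\bbeta\rVert_1\ge(1-o_p(1))\norm{\bbeta}_1,
\end{equation*}
uniformly in $\lambda_T>0$ and $\by\in\mathbb R^T$.
\end{theorem}

For Student innovations with $\nu>1$ degrees of freedom we may take $M_T=2T\E\abs{\epsilon_{1,1}}$, so the theorem applies once $N\ge CT^\nu\log T$. Thus no finite number of moments makes the lasso consistent in exponential dimension. We shall work instead under a condition on truncated second moments, which always exist.

\begin{assumption}\label{ass:innov}
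Let $\alpha\in(0,2]$ and $\Psi(\bv)=\sum_{j=1}^N\varphi_j(\abs{v_j})$, where each $\varphi_j$ is positive on $(0,\infty)$ and
\begin{equation}\label{eq:scaling}
\theta^2\varphi_j(a)\le\varphi_j(\theta a)\le\theta^\alpha\varphi_j(a)\qquad\text{for } a\ge0,\ 0\le\theta\le1.
\end{equation}
The $\bepsilon_t$ are i.i.d., with mean zero if $\alpha>1$ and symmetric if $\alpha\le1$. There are constants $0<c_\sigma\le C_\sigma<\infty$ such that, for all $\bv\in\mathbb R^N$,
\begin{equation}\label{eq:cond}
c_\sigma\,(1\wedge\Psi(\bv))\le\E\left[1\wedge(\bv'\bepsilon_t)^2\right]\le C_\sigma\Psi(\bv).
\end{equation}
\end{assumption}

\begin{remark}
The leading case is $\Psi(\bv)=\norm{\bv}_\alpha^\alpha$, and \eqref{eq:cond} then takes the place of eigenvalue bounds on a covariance matrix. With $\alpha=2$, it holds if the covariance matrix has bounded eigenvalues and $\Prob(\abs{\bv'\bepsilon_t}\ge c\norm{\bv}_2)\ge c$ for all $\bv$. This includes the Gaussian model of \citet{Wijler2022} and its multivariate Student analogue with $\nu>2$. With $\alpha<2$, it holds for $\bepsilon_t=\bm A\bm\eta_t$ if $\bm\eta_t$ has i.i.d.\ symmetric entries with tails of order $x^{-\alpha}$ and $\norm{\bm A'\bv}_\alpha\asymp\norm{\bv}_\alpha$. Here different series share their jumps. Independent series with different tail indices $\alpha_j\ge\alpha$ correspond to $\varphi_j(a)=a^{\alpha_j}$.
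\end{remark}

Given integers $K\ge1$ and $L\ge2$, put $n=\lfloor T/(2LK)\rfloor$ and $\ell=2Ln$. Cut the first $K\ell$ dates into $K$ consecutive blocks of length $\ell$, and cut block $k$ into consecutive segments $I_{k,1},\ldots,I_{k,2L}$ of length $n$. With $\bx_{k,i}$ the first observation in $I_{k,i}$, define
\begin{equation*}
\bz_k=\frac1L\sum_{i=1}^L(\bx_{k,i+L}-\bx_{k,i}),\qquad
O_k(\bw)=\frac1L\sum_{i=1}^{2L}\max_{t\in I_{k,i}}\abs{\bw'(\bx_t-\bx_{k,i})},\qquad
\Phi(\bw)=\ell\,\Psi(\bw).
\end{equation*}
The contrast $\bz_k$ records the movement between the two halves of a block, and $O_k$ records the movement within its segments. We replace the square by the bounded loss
\begin{equation*}
\rho(x)=\begin{cases}x^2,&\abs{x}\le1,\\ 2-(2-\abs{x})^2,&1<\abs{x}\le2,\\ 2,&\abs{x}>2.\end{cases}
\end{equation*}
For $\theta\in(0,1]$ and $\be\in\mathbb R^K$, let
\begin{equation*}
\Gamma_\theta(\bw,\be)=\sum_{j=1}^N\E_K\left[\rho(\bz_k'\bw+e_k)-\rho(\bz_k'\bw+e_k-\theta w_jz_{k,j})\right].
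\end{equation*}
This adds up the reductions in loss from shrinking one coordinate of $\bw$ at a time by the fraction $\theta$. If $\rho$ were the square and $\hat{\bm\Sigma}=\E_K[\bz_k\bz_k']$, we would have $\Gamma_\theta(\bw,\bm0)=2\theta\bw'\hat{\bm\Sigma}\bw-\theta^2\sum_j\hat\Sigma_{jj}w_j^2$. Positivity of $\Gamma_\theta$ on sparse vectors is therefore a truncated form of an eigenvalue condition on the sample correlation matrix.

\begin{theorem}\label{Thm:REC}
Under Assumption \ref{ass:innov} there are $\kappa_0,\delta_0,\eta\in(0,1]$ and $C_2<\infty$, depending only on $(\alpha,c_\sigma,C_\sigma)$, with the following property. For every $\gamma\in(0,1)$ there are constants $L$ and $C_0$, depending in addition on $\gamma$, such that if
\begin{equation}\label{eq:K}
K=\lceil C_0s\log(\ee N/s)\rceil\qquad\text{and}\qquad 2LK\le T\le N,
\end{equation}
then, with probability at least $1-s/N$, all $\bw$ with $\norm{\bw}_0\le2s/\gamma$ and $\Phi(\bw)\le\delta_0$ satisfy
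\begin{align}
&\kappa_0\Phi(\bw)-\gamma\le\E_K[\rho(\bz_k'\bw)]\le C_2\Phi(\bw)+\gamma,\label{eq:E1}\\
&\E_K[1\wedge O_k(\bw)]\le\gamma.\label{eq:E2}
\end{align}
If $\alpha>1$, or if the entries of $\bepsilon_t$ are independent, then on the same event these $\bw$ also satisfy, for all $\be\in\mathbb R^K$,
\begin{align}
&\Gamma_\eta(\bw,\be)\ge\kappa_0\Phi(\bw)-\gamma-12\E_K[1\wedge\abs{e_k}],\label{eq:E3}\\
&\Gamma_1(\bw,\be)\ge-C_2\sqrt{\Phi(\bw)}-\gamma.\label{eq:E4}
\end{align}
\end{theorem}

The central inequality is \eqref{eq:E3}, and its proof explains the threshold $\alpha=1$. Shrinking the coordinates by a fraction $\eta$ gains an amount of order $\eta$. But a move in a single coordinate can uncover jumps that cancel in $\bz_k'\bw$, at a cost of order $\eta^\alpha$. The gain dominates for small $\eta$ if $\alpha>1$, while for independent series such cancellations are negligible for every $\alpha$. The condition $T\le N$ only serves to absorb a factor $\log T$ into $\log N$.

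\section{Minimax estimation of cointegrated data}\label{sec:est}

Consider the cointegrating regression
\begin{equation}\label{eq:model}
y_t=\mu+\bbeta'\bx_t+u_t,\qquad\norm{\bbeta}_0\le s.
\end{equation}
Averages of heavy-tailed errors are too noisy to give the rate \eqref{eq:rate}, so we use medians. For $\bm r\in\mathbb R^T$, let $\med_{k,i}(\bm r)$ be the $\lceil n/2\rceil$-th smallest value of $r_t$ on $I_{k,i}$, and put
\begin{equation*}
D_k(\bm r)=\frac1L\sum_{i=1}^L\left(\med_{k,i+L}(\bm r)-\med_{k,i}(\bm r)\right).
\end{equation*}
Since $D_k(\by-\bX\bb)$ is not linear in $\bb$, we linearize it around a pilot value $\ba$. With $\lambda=\gamma/s$, the criterion at scale $\tau>0$ is
\begin{equation*}
F_\tau(\bb\mid\ba)=\E_K\left[\rho\left(\frac{D_k(\by-\bX\ba)-\bz_k'(\bb-\ba)}{\tau}\right)\right]+\lambda\norm{\bb}_0,\qquad F_\tau(\ba)=F_\tau(\ba\mid\ba).
\end{equation*}
Given a constant $\delta>0$ and a numerical tolerance $\underline\tau>0$, the estimator $\hat\bbeta$ is computed as follows.
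\begin{enumerate}
\item Set $\ba=\bm0$ and $\tau=\tau_0:=\underline\tau\vee\delta^{-1/2}\max_k\abs{D_k(\by)}$.
\item If $\tau\le\underline\tau$, return $\hat\bbeta=\ba$.
\item Start from $\bb=\ba$. Repeatedly make the change of a single coordinate of $\bb$ that reduces $F_{\tau/2}(\bb\mid\ba)$ most, as long as the reduction is at least $\gamma\lambda$.
\item If $F_{\tau/2}(\bb)>\delta$, return $\hat\bbeta=\ba$. Otherwise replace $(\ba,\tau)$ by $(\bb,\tau/2)$ and go to Step 2.
\end{enumerate}
The error bound is stated in terms of the realized noise level
\begin{equation*}
\tau_*(\bu)=\inf\left\lbrace\tau>0:\E_K\left[1\wedge\abs{D_k(\bu)}/\tau\right]\le\gamma\right\rbrace,
\end{equation*}
which the algorithm does not use.

\begin{theorem}\label{Thm:upper}
Let Assumption \ref{ass:innov} hold, and suppose that $\alpha>1$ or that the entries of $\bepsilon_t$ are independent. There are $\delta,\gamma,L,C_0$, depending only on $(\alpha,c_\sigma,C_\sigma)$, such that under \eqref{eq:K} the following holds with probability at least $1-s/N$. Simultaneously for all $\mu\in\mathbb R$, all $\bbeta$ with $\norm{\bbeta}_0\le s$ and all $\bu\in\mathbb R^T$,
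\begin{equation*}
\ell\,\Psi\left(\frac{\hat\bbeta-\bbeta}{\underline\tau\vee2\tau_*(\bu)}\right)\le1\qquad\text{and}\qquad\lVert\hat\bbeta\rVert_0\le s/\gamma .
\end{equation*}
The algorithm takes at most $\lceil\log_2(\tau_0/\underline\tau)\rceil$ rounds of $O(sNT\log T)$ arithmetic operations and comparisons each. If $\alpha\le1$ and the entries are dependent, the displayed bounds remain valid when Step 3 is replaced by a global minimization of $F_{\tau/2}(\cdot\mid\ba)$ to within $\gamma$.
\end{theorem}

The event in Theorem \ref{Thm:upper} concerns $\bX$ alone, and the bound holds for every error path. Endogeneity therefore plays no role, and a rate follows from a condition on the law of the errors by themselves.

\begin{assumption}\label{ass:err}
There are $\sigma>0$ and a constant $C_u$ such that, for $0\le x\le\sigma/4$, both signs, all $t$ and all intervals $I$,
\begin{equation*}
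\Prob(\pm u_t>x)\le\frac12-\frac x\sigma,\qquad\operatorname{Var}\Big(\sum_{t\in I}\ind{\pm u_t>x}\Big)\le C_u\abs{I}.
\end{equation*}
\end{assumption}

This holds for every stationary error with summable strong mixing coefficients, median zero and a density bounded away from zero near the origin. Cauchy errors are an example.

\begin{corollary}\label{Cor:rate}
Put $\ell_*=T/(s\log(\ee N/s))$. In the setting of Theorem \ref{Thm:upper}, let Assumption \ref{ass:err} hold, let $\underline\tau\le\sigma/\sqrt T$ and suppose that $\ell_*\to\infty$. Then
\begin{equation}\label{eq:loss}
\ell_*\Psi\left(\sqrt{\ell_*}\,(\hat\bbeta-\bbeta)/\sigma\right)=O_p(1),
\end{equation}
uniformly in $\bbeta$ and in the joint law of $(\bX,\bu)$. In particular, if $\Psi=\norm{\cdot}_\alpha^\alpha$, then
\begin{equation*}
\lVert\hat\bbeta-\bbeta\rVert_\alpha=O_p\left(\sigma\left(\frac{s\log(\ee N/s)}{T}\right)^{1/2+1/\alpha}\right).
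\end{equation*}
\end{corollary}

The bound \eqref{eq:loss} has the same meaning for every innovation law. Over $\ell_*$ periods, the stochastic trend $(\bbeta-\hat\bbeta)'\bx_t$ left in the residuals typically moves by at most a multiple of $\sigma/\sqrt{\ell_*}$, which is the precision with which their level can be estimated over that horizon. Heavier tails make a given error in $\bbeta$ visible sooner, and this yields the faster rate. For $\alpha<2$ the error is even $o_p(\sigma/T)$, as long as $s\log N=o(T^{(2-\alpha)/(2+\alpha)})$. No estimator can do better than \eqref{eq:loss}, even if the errors are Gaussian and exogenous and all laws are known.

\begin{theorem}\label{Thm:lower}
Fix any innovation law satisfying Assumption \ref{ass:innov}. Let $N\ge512s$ and $\mu=0$, and let the $u_t$ be i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $\bX$. There is $c>0$, depending only on $(\alpha,c_\sigma,C_\sigma)$, such that every estimator $\tilde\bbeta$ satisfies
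\begin{equation*}
\sup_{\norm{\bbeta}_0\le s}\Prob\left(\ell_*\Psi\left(\sqrt{\ell_*}\,(\tilde\bbeta-\bbeta)/\sigma\right)\ge c\right)\ge\frac12 .
\end{equation*}
\end{theorem}

These errors satisfy Assumption \ref{ass:err} with scale $3\sigma$, so Corollary \ref{Cor:rate} and Theorem \ref{Thm:lower} together establish \eqref{eq:rate}. The upper bound also allows for short-run dynamics in the regressors.

\begin{corollary}\label{Cor:serial}
Let $1<\alpha\le2$ and $\Psi=\norm{\cdot}_\alpha^\alpha$. Suppose that $\bx_t-\bx_{t-1}=\sum_{i\ge0}\bB_i\bepsilon_{t-i}$, where the $\bepsilon_t$ have any dimension and satisfy Assumption \ref{ass:innov}, and that for some $c_B,C_B,d>0$ and all $\bv$,
\begin{equation*}
\norm{\bB_i'\bv}_\alpha\le C_B\ee^{-c_Bi^d}\norm{\bv}_\alpha,\qquad\Big\lVert\sum_{i\ge0}\bB_i'\bv\Big\rVert_\alpha\ge c_B\norm{\bv}_\alpha .
\end{equation*}
If $\ell_*\ge C\log^{1/d}N$ for a large enough constant $C$, then Theorems \ref{Thm:REC} and \ref{Thm:upper} and Corollary \ref{Cor:rate} hold, with constants that also depend on $(c_B,C_B,d)$.
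\end{corollary}

\begin{remark}
With $\alpha=2$, Corollary \ref{Cor:serial} contains the unit-root regressors of \citet{Mei2024}. Their errors can be covered too. The proof of Theorem \ref{Thm:upper} uses only that the median is translation equivariant and $1$-Lipschitz in the supremum norm, so it may be replaced by the mean. Assumption \ref{ass:err} can then be replaced by $\E(\sum_{t\in I}u_t)^2\le\sigma^2\abs{I}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

In ultra high dimensions, light tails are essential for the usual restricted eigenvalue condition and for the lasso, but not for super-consistency. A sparse cointegrating vector can be estimated at the rate $(s\log(\ee N/s)/T)^{1/2+1/\alpha}$ and no faster. This rate is unaffected by endogeneity and by the tails of the equilibrium error.

Some questions remain. For $\alpha\le1$ and dependent regressors we obtain the minimax rate, but no polynomial-time estimator. Assumption \ref{ass:innov} excludes cointegration among the regressors, as well as infinite-variance shocks that hit all series at once. Finally, the estimator takes the sparsity bound $s$ as an input, and we have not calibrated its tuning constants for practical use.

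\appendix
\section{Proofs}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(\alpha,c_\sigma,C_\sigma)$. In particular, they do not depend on $L$ or $\gamma$. By \eqref{eq:scaling}, $\Psi$ is continuous and $\theta^2\Psi(\bw)\le\Psi(\theta\bw)\le\theta^\alpha\Psi(\bw)$ for $0\le\theta\le1$. The loss $\rho$ is even and non-decreasing on $[0,\infty)$, its derivative is $2$-Lipschitz and bounded by $2$, and
\begin{equation}\label{eq:rho}
1\wedge x^2\le\rho(x)\le2\wedge x^2,\qquad\rho(2x)\le4\rho(x),\qquad\abs{\rho(x+e)-\rho(x)}\le2(1\wedge\abs{e}).
\end{equation}
Let $\chi_a(x)$ be the point of $[-a,a]$ closest to $x$, write $\chi=\chi_1$, and put
\begin{equation*}
W_k(\bw)=\sum_j\chi(w_jz_{k,j}),\qquad Q_k(\bw)=\sum_j\chi(w_jz_{k,j})^2 .
\end{equation*}
The pair $(\bz_k,O_k)$ depends only on the innovations in block $k$, so these pairs are i.i.d.

\subsection{Lemmas}

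\begin{lemma}\label{Lemma:tools}
Let $\omega_k$ and $\omega_{k,i}$ be independent random signs, and let all suprema be over countable sets.
\begin{enumerate}[(i)]
\item \citep{Maurer2016} If $H:\mathbb R^4\to\mathbb R$ is $1$-Lipschitz and $\bV_k(\bw)\in\mathbb R^4$ are fixed, then
\[
\E\sup_{\bw}\sum_k\omega_kH(\bV_k(\bw))\le\sqrt2\,\E\sup_{\bw}\sum_{k,i}\omega_{k,i}V_{k,i}(\bw).
\]
\item \citep{Bousquet2002} Let $f_1,\ldots,f_K$ be i.i.d.\ processes with $\abs{f_k(\bw)}\le B$ and $\E f_k(\bw)^2\le v$, and let $Z=\sup_{\bw}\abs{\E_K[f_k(\bw)]-\E f_1(\bw)}$. With probability at least $1-\ee^{-x}$,
\[
Z\le2\E Z+C\sqrt{vx/K}+CBx/K.
\]
\item \citep[Theorem 8.1.6]{Vershynin2018} Let $\mathcal F\subset\mathbb R^K$ contain $\bm0$ and have Euclidean covering numbers $\mathcal N(r)$. With probability at least $1-2\ee^{-x^2}$,
\[
\sup_{\bm f\in\mathcal F}\abs{\bm\omega'\bm f}\le C\Big(\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr+x\operatorname{diam}\mathcal F\Big).
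\]
\end{enumerate}
\end{lemma}

The processes to which we apply Lemma \ref{Lemma:tools} are continuous in their index, so countability is no restriction.

\begin{lemma}\label{Lemma:agg}
Under Assumption \ref{ass:innov} there are $0<c_1\le1\le C_1$, depending only on $(\alpha,c_\sigma,C_\sigma)$, such that for all $\bw$, all $p\ge1$ and all weights $\abs{h_t}\le1$,
\begin{align}
&\E\Big[1\wedge\max_{q\le p}\Big(\sum_{t\le q}h_t\bw'\bepsilon_t\Big)^2\Big]\le C_1p\Psi(\bw),\label{eq:max}\\
&c_1(1\wedge\Phi(\bw))\le\E[1\wedge(\bz_k'\bw)^2]\le C_1\Phi(\bw).\label{eq:agg}
\end{align}
\end{lemma}

\begin{proof}
Put $Y_t=h_t\bw'\bepsilon_t$ and $Y_t^*=Y_t\ind{\abs{\bw'\bepsilon_t}\le1}$. For $x\ge1$, \eqref{eq:cond} applied to $\bw/x$ gives $\Prob(\abs{\bw'\bepsilon_t}>x)\le C_\sigma x^{-\alpha}\Psi(\bw)$. If $\alpha>1$, integrating this bound and using $\E Y_t=0$ gives $\abs{\E Y_t^*}\le C\Psi(\bw)$. If $\alpha\le1$, then $\E Y_t^*=0$ by symmetry.

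For \eqref{eq:max} we may assume that $p\Psi(\bw)\le1$. The probability that $Y_t\ne Y_t^*$ for some $t\le p$ is at most $C_\sigma p\Psi(\bw)$. By Doob's inequality,
\begin{equation*}
\E\max_{q\le p}\Big(\sum_{t\le q}Y_t^*\Big)^2\le8C_\sigma p\Psi(\bw)+2(Cp\Psi(\bw))^2,
\end{equation*}
and \eqref{eq:max} follows.

We have $\bz_k=\sum_th_t\bepsilon_t$, where the sum runs over the $\ell$ dates of block $k$, $0\le h_t\le1$ and $\sum_th_t=Ln=\ell/2$. This gives the upper bound in \eqref{eq:agg}, and also $\sum_th_t^2\ge\ell/4$. For the lower bound, let $g(x)=\int_0^1(1-\cos\theta x)\,d\theta$, so that $(1\wedge x^2)/7\le g(x)\le2(1\wedge x^2)$. For $0\le\theta\le1$, the characteristic function $\phi_t(\theta)$ of $Y_t$ satisfies
\begin{equation*}
\abs{1-\phi_t}\le2\E[1\wedge(\bw'\bepsilon_t)^2]+\abs{\E Y_t^*}\le C\Psi(\bw).
\end{equation*}
Since $\abs{\phi_t}\le1$, telescoping gives $\abs{1-\prod_t\phi_t-\sum_t(1-\phi_t)}\le(\sum_t\abs{1-\phi_t})^2$. Take real parts and integrate over $\theta$. For $\Phi(\bw)\le1$ this yields
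\begin{equation*}
\E g(\bz_k'\bw)\ge\sum_t\E g(Y_t)-C\Phi(\bw)^2\ge\frac{c_\sigma}{28}\Phi(\bw)-C\Phi(\bw)^2,
\end{equation*}
where we used $1\wedge Y_t^2\ge h_t^2(1\wedge(\bw'\bepsilon_t)^2)$. This proves the lower bound when $\Phi(\bw)$ is at most a small constant. Other $\bw$ can be shrunk to that level, which only decreases $1\wedge(\bz_k'\bw)^2$.
\end{proof}

\begin{lemma}\label{Lemma:ULLN}
Let $1\le m\le N$, $T\le N$ and $\Lambda=m\log(\ee N/m)$, and let $\mathcal W=\lbrace\bw:\norm{\bw}_0\le m,\ \Phi(\bw)\le1\rbrace$. Fix $\theta,\varepsilon\in(0,1]$ and a $1$-Lipschitz function $H:\mathbb R^4\to\mathbb R$, and put
\begin{equation*}
\bV_k(\bw)=\big(\chi_3(\bz_k'\bw),\ 1\wedge O_k(\bw),\ W_k(\theta\bw),\ Q_k(\theta\bw)\big).
\end{equation*}
If $K\ge CL\Lambda/\varepsilon^2$, then with probability at least $1-\exp(-c\varepsilon^2K/m)$,
\begin{equation*}
Z:=\sup_{\bw\in\mathcal W}\abs{\E_K[H(\bV_k(\bw))]-\E H(\bV_1(\bw))}\le\varepsilon.
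\end{equation*}
\end{lemma}

\begin{proof}
Write $\mathcal R(f)=\E\sup_{\bw\in\mathcal W}\abs{\E_K[\omega_kf_k(\bw)]}$. We first show that $\mathcal R\le C\sqrt{L\Lambda/K}$ for each coordinate of $\bV_k$.

Both $p_k(\bw)=\bz_k'\bw$ and $p_k(\bw)=O_k(\bw)$ are maxima of at most $J=(2n)^{2L}$ linear functions of $\bw$. By Sauer's lemma for half-spaces, the vector $(\ind{p_k(\bw)>1})_{k\le K}$ takes at most $\binom Nm(\ee KJ/m)^m$ values as $\bw$ ranges over all $m$-sparse vectors. Since $m\le K$ and $2Kn\le N$, the logarithm of this number is at most $(2L+1)\Lambda$. The maximal inequality for finitely many sub-Gaussian variables therefore bounds the Rademacher average of these indicators by $C\sqrt{L\Lambda/K}$. The bound carries over to the first two coordinates, because
\begin{align*}
&1\wedge O_k(\bw)=\int_0^1\ind{O_k(\bw/x)>1}\,dx,\\
&\chi_3(\bz_k'\bw)=\int_0^3\big(\ind{\bz_k'\bw/x>1}-\ind{-\bz_k'\bw/x>1}\big)\,dx .
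\end{align*}

For the last two coordinates we may take $\theta=1$, as $\theta\mathcal W\subseteq\mathcal W$. Let $f$ be $\chi$ or $\chi^2$, fix $j$ and condition on the data. For $a\ge0$ put $\bm f_a=(f(az_{k,j}))_{k\le K}$ and $t(a)=\norm{\bm f_a}_2^2$. Each entry of $\bm f_a$ has a fixed sign and a modulus that is non-decreasing in $a$. Hence $\norm{\bm f_a-\bm f_{a'}}_2^2\le\abs{t(a)-t(a')}$. The set $\lbrace\bm f_a:t(a)\le t_0\rbrace$ thus has diameter at most $\sqrt{t_0}$ and covering numbers at most $1+t_0/r^2$. By Lemma \ref{Lemma:tools}(iii),
\begin{equation*}
\Prob_\omega\Big(\sup_{t(a)\le t_0}\abs{\bm\omega'\bm f_a}>x\Big)\le2\ee^{-cx^2/t_0}.
\end{equation*}
For $\vartheta>0$ let $Y_j=\sup_{a\ge0}(\abs{\bm\omega'\bm f_a}-\vartheta t(a))\ge0$. If $Y_j>x>0$, there are $a$ and an integer $i\ge0$ with $\vartheta t(a)\le2^ix$ and $\abs{\bm\omega'\bm f_a}>2^{i-1}x$. So $\Prob_\omega(Y_j>x)\le2\sum_{i\ge0}\exp(-c2^{i-2}\vartheta x)$, and hence $\E_\omega\exp(c'\vartheta Y_j)\le\ee$ for an absolute constant $c'>0$.

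Let $S$ be the sum of the $m$ largest $Y_j$. By Jensen's inequality,
\begin{equation*}
\exp(c'\vartheta\E_\omega S/m)\le\frac1m\sum_{j=1}^N\E_\omega\exp(c'\vartheta Y_j)\le\frac{\ee N}{m},
\end{equation*}
whatever the dependence across $j$. Since $f$ is odd or even and $f^2\le\chi^2$, every $\bw\in\mathcal W$ satisfies $\lvert\sum_k\omega_k\sum_jf(w_jz_{k,j})\rvert\le S+\vartheta\sum_kQ_k(\bw)$. Therefore
\begin{equation*}
\mathcal R(W)\vee\mathcal R(Q)\le\frac{\Lambda}{c'\vartheta K}+\vartheta\bar Q,\qquad\bar Q:=\E\sup_{\bw\in\mathcal W}\E_K[Q_k(\bw)]\le m.
\end{equation*}
Applying \eqref{eq:agg} to each coordinate of $\bw$ gives $\E Q_k(\bw)\le C_1\Phi(\bw)$. By symmetrization, $\bar Q\le C_1+2\mathcal R(Q)$. The choice $\vartheta=1/4$ now shows that $\bar Q\le C$, and the choice $\vartheta=\sqrt{\Lambda/K}$ then gives $\mathcal R(W)\vee\mathcal R(Q)\le C\sqrt{\Lambda/K}$.

We may assume that $H(\bm0)=0$. As $\bm0\in\mathcal W$, symmetrization and Lemma \ref{Lemma:tools}(i), applied to $\pm H$, give $\E Z\le C\sqrt{L\Lambda/K}$. Further, $\abs{H(\bV_k)}\le6m$. Since $W_k^2\le mQ_k$ and $Q_k^2\le mQ_k$, we also have $\E H(\bV_k)^2\le Cm$. Lemma \ref{Lemma:tools}(ii) with $x=c\varepsilon^2K/m$ completes the proof.
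\end{proof}

For the next lemma, put $\zeta(r)=1\wedge(3-\abs{r})_+$ and, for $Q\ge0$,
\begin{equation*}
G(r,W,Q)=\rho'(r)\chi_2(W)-4\zeta(r)(1\wedge Q)-2(\abs{W}-2)_+-4(Q-1)_+ .
\end{equation*}
This function is Lipschitz with an absolute constant, depends on $r$ only through $\chi_3(r)$, and satisfies
\begin{equation}\label{eq:Gnoise}
\abs{G(r+e,W,Q)-G(r,W,Q)}\le12(1\wedge\abs{e}).
\end{equation}

\begin{lemma}\label{Lemma:gain}
(i) For real numbers $r,a_1,\ldots,a_N$, put $W=\sum_j\chi(a_j)$ and $Q=\sum_j\chi(a_j)^2$. Then
\begin{equation*}
\sum_j\left(\rho(r)-\rho(r-a_j)\right)\ge G(r,W,Q)\ge-2\abs{W}-4Q.
\end{equation*}
(ii) Let Assumption \ref{ass:innov} hold, with $\alpha>1$ or with independent entries. There are $\eta,\delta_0,c_2\in(0,1]$, depending only on $(\alpha,c_\sigma,C_\sigma)$, such that $\Phi(\bw)\le\delta_0$ implies
\begin{equation*}
\E G(\bz_k'\bw,W_k(\eta\bw),Q_k(\eta\bw))\ge c_2\Phi(\bw),\qquad\E[2\abs{W_k(\bw)}+4Q_k(\bw)]\le C\sqrt{\Phi(\bw)}.
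\end{equation*}
\end{lemma}

\begin{proof}
(i) We claim that $\rho(r)-\rho(r-a)\ge\rho'(r)\chi(a)-4\zeta(r)\chi(a)^2$. If $\abs{r}\ge2$, the left side is non-negative and $\rho'(r)=0$. If $\abs{r}<2$, then $\zeta(r)=1$. In that case the claim follows for $\abs{a}\le1$ because $\rho'$ is $2$-Lipschitz. For $\abs{a}>1$, the left side is at least $-2$ and the right side is at most $-2$. Summing over $j$ gives the lower bound $\rho'(r)W-4\zeta(r)Q$. Both inequalities now follow from $\abs{\rho'}\le2$ and $0\le\zeta\le1$.

(ii) Write $\Phi=\Phi(\bw)\le1$, $\xi_j=w_jz_{k,j}$, $r=\sum_j\xi_j$, $W=W_k(\eta\bw)$ and $Q=Q_k(\eta\bw)$, where $\eta\in(0,1]$. Let $\mathcal B$ be the event that $\abs{r}<2$ and $\max_j\abs{\eta\xi_j}>1$. Outside $\mathcal B$, either $\rho'(r)=0$ or $\chi_2(W)=\eta r$, so $\rho'(r)\chi_2(W)=\eta r\rho'(r)\ge2\eta r^2\ind{\abs{r}\le1}$. On $\mathcal B$ we have $\rho'(r)\chi_2(W)\ge-4$ and $\zeta(r)(1\wedge Q)=1$. In both cases,
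\begin{equation}\label{eq:GR}
\begin{split}
&G(r,W,Q)\ge2\eta r^2\ind{\abs{r}\le1}-R,\\
&R:=10\zeta(r)(1\wedge Q)+2(\abs{W}-2)_++4(Q-1)_+ .
\end{split}
\end{equation}

To bound the first term, choose $M\ge1$ with $c_1M^\alpha=2C_1$. If $\Phi\le M^{-2}$, then $M^\alpha\Phi\le\Phi(M\bw)\le1$, and \eqref{eq:agg} gives
\begin{equation*}
2C_1\Phi\le\E[1\wedge M^2r^2]\le M^2\E[r^2\ind{\abs{r}\le1}]+C_1\Phi .
\end{equation*}
Thus $\E[r^2\ind{\abs{r}\le1}]\ge c_3\Phi$ with $c_3=C_1/M^2$.

Suppose that $\alpha>1$. By \eqref{eq:agg}, $\Prob(\abs{\bz_k'\bv}>x)\le C_1x^{-\alpha}\Phi(\bv)$ for $x\ge1$, so that
\begin{equation}\label{eq:tail}
\E\left[\abs{\bz_k'\bv}\ind{\abs{\bz_k'\bv}>1}\right]\le C\Phi(\bv)\qquad\text{for all }\bv.
\end{equation}
We have $\E Q\le C_1\eta^\alpha\Phi$ and
\begin{equation*}
(\abs{W}-2)_+\le\abs{\eta r}\ind{\abs{\eta r}>1}+\sum_j\abs{\eta\xi_j}\ind{\abs{\eta\xi_j}>1}.
\end{equation*}
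Applying \eqref{eq:tail} to $\eta\bw$ and to each of its coordinates gives $\E R\le C\eta^\alpha\Phi$.

Suppose instead that $\alpha\le1$, so that the $\xi_j$ are independent and symmetric. Since $\zeta(r)=0$ for $\abs{r}\ge3$,
\begin{equation*}
\zeta(r)\chi(\eta\xi_j)^2\le16\eta^2(1\wedge\xi_j^2)+\ind{\abs{\xi_j}>4}\ind{\abs{r-\xi_j}>1}.
\end{equation*}
By independence and \eqref{eq:agg}, $\E[\zeta(r)Q]\le16C_1\eta^2\Phi+C_1^2\Phi^2$. With $q_j=\chi(\eta\xi_j)^2\in[0,1]$, we have $(Q-1)_+\le\sum_{i\ne j}q_iq_j$, which has mean at most $(\E Q)^2$. Finally, $(\abs{W}-2)_+\le(W^2-4)_+\le(Q-1)_++(W^2-Q)^2$, and $\E(W^2-Q)^2\le2(\E Q)^2$ by independence and symmetry. Hence $\E R\le C(\eta^2\Phi+\Phi^2)$.

In either case we can choose first $\eta$ and then $\delta_0\le M^{-2}$ so small that $\E R\le\eta c_3\Phi$ for $\Phi\le\delta_0$. By \eqref{eq:GR}, the first claim holds with $c_2=1\wedge\eta c_3$.

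For the second claim, recall that $\E Q_k(\bw)\le C_1\Phi$. In the independent symmetric case, $\E W_k(\bw)^2=\E Q_k(\bw)$. If $\alpha>1$, use $\abs{W_k(\bw)}\le\abs{r}+\sum_j\abs{\xi_j}\ind{\abs{\xi_j}>1}$ together with \eqref{eq:agg} and \eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{Lemma:info}
Let $Y$ satisfy $\E[1\wedge Y^2/x^2]\le qx^{-\alpha}$ for all $x\ge1$, and let $\xi\sim\mathcal N(0,1)$ be independent of $Y$. The mutual information $I(Y;Y+\xi)$ is at most $Cq\log(\ee/q)$ if $q\le1$, and at most $C\log(\ee q)$ if $q\ge1$.
\end{lemma}

\begin{proof}
Let $\bar q=1\wedge q$, and let $P$ be the mixture of the standard Cauchy law, with weight $\bar q/2$, and $\mathcal N(0,1)$. The mutual information is at most $\E\Delta(Y)$, where $\Delta(y)$ is the Kullback--Leibler divergence of $\mathcal N(y,1)$ from $P$. Bounding $P$ from below by either component gives $\Delta(y)\le y^2/2+\bar q$ and $\Delta(y)\le\log(2/\bar q)+\log(2+y^2)$. Use the first bound for $\abs{y}\le1$ and the second otherwise. As $\Prob(\abs{Y}>x)\le1\wedge qx^{-\alpha}$ for $x\ge1$,
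\begin{equation*}
\E\Delta(Y)\le\frac32\bar q+\bar q\log(6/\bar q)+2\int_1^\infty(1\wedge qx^{-\alpha})\frac{dx}x .
\end{equation*}
The integral equals $q/\alpha$ if $q\le1$ and $\log(\ee q)/\alpha$ if $q\ge1$.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:fail}}]
Let $\bE=(\bepsilon_1,\ldots,\bepsilon_T)'$. Call column $j$ a \textit{spike at $t$} if $\abs{\epsilon_{j,t}}>2M_T$ and $\sum_{i\ne t}\abs{\epsilon_{j,i}}\le M_T$. For large $T$ this has probability at least $\Prob(\abs{\epsilon_{1,1}}>2M_T)/2$. Hence every date has a spike, with probability at least $1-T\ee^{-2\log T}$. On this event, let $J$ contain one spike for each date. These columns are distinct, and the square matrix $\bE_J$ satisfies $\norm{\bE_J\bv}_1>M_T\norm{\bv}_1$ for $\bv\ne\bm0$. In particular, it is invertible.

Call column $j$ \textit{ordinary} if $\norm{\bE_j}_1\le M_T$. Such a column is not in $J$, and $\bE_j=\bE_J\bv$ for some $\bv$ with $\norm{\bv}_1<1$. Taking partial sums gives $\bX_j=\bX_J\bv$. Column $1$ is ordinary with probability tending to one, and this relation then gives $\kappa(\bX,s,c_0)=0$.

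If a lasso solution had $\tilde\beta_j\ne0$ for an ordinary $j$, we could set $\tilde\beta_j$ to zero and add $\tilde\beta_j\bv$ to $\tilde\bbeta_J$. This would keep the fit and strictly reduce the penalty. So $\lVert\tilde\bbeta-\bbeta\rVert_1\ge\sum_j\abs{\beta_j}\ind{j\text{ is ordinary}}$, which equals $(1-o_p(1))\norm{\bbeta}_1$ by Markov's inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:REC}}]
Take $\eta,\delta_0,c_2$ from Lemma \ref{Lemma:gain}(ii) if it applies, and set them equal to one otherwise. Put $\kappa_0=c_1\wedge c_2$, and let $C_2$ be the larger of $2C_1$ and the constant in that lemma. For $\Phi(\bw)\le1$, \eqref{eq:rho} and \eqref{eq:agg} give $\kappa_0\Phi(\bw)\le\E\rho(\bz_k'\bw)\le C_2\Phi(\bw)$.

By the Cauchy--Schwarz inequality, $O_k(\bw)^2\le(2/L)\sum_{i\le2L}\max_{t\in I_{k,i}}(\bw'(\bx_t-\bx_{k,i}))^2$. Applying \eqref{eq:max} to $\sqrt{2/L}\,\bw$ on each segment, we find
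\begin{equation*}
\E[1\wedge O_k(\bw)^2]\le2LC_1n\Psi\big(\sqrt{2/L}\,\bw\big)\le C_1(2/L)^{\alpha/2}\Phi(\bw).
\end{equation*}
Fix $L$ so large that $\E[1\wedge O_k(\bw)]\le\gamma/2$ whenever $\Phi(\bw)\le1$.

Now let $m=\lfloor2s/\gamma\rfloor$, so that $\Lambda\le(2/\gamma)s\log(\ee N/s)$. For large $C_0$, \eqref{eq:K} implies $m\le N$ and the lower bound on $K$ in Lemma \ref{Lemma:ULLN}. Apply that lemma, after dividing by absolute Lipschitz constants, to
\begin{equation*}
\rho(\bz_k'\bw),\qquad1\wedge O_k(\bw),\qquad G(\bz_k'\bw,W_k(\eta\bw),Q_k(\eta\bw)),\qquad2\abs{W_k(\bw)}+4Q_k(\bw).
\end{equation*}
The four averages are within $\gamma/2$ of their means, uniformly on $\mathcal W$, except with probability $4\exp(-c\gamma^3K/s)$. This is at most $s/N$ for large $C_0$. Inequalities \eqref{eq:E1} and \eqref{eq:E2} follow. To obtain \eqref{eq:E3} and \eqref{eq:E4}, apply Lemma \ref{Lemma:gain}(i) with $r=\bz_k'\bw+e_k$ and $a_j=\theta w_jz_{k,j}$ for $\theta\in\lbrace\eta,1\rbrace$, and then use \eqref{eq:Gnoise} and Lemma \ref{Lemma:gain}(ii).
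\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:upper}}]
Put $\delta=\kappa_0\delta_0/10$. The constant $\gamma\le\delta/2$ is fixed below, and $L$ and $C_0$ are then given by Theorem \ref{Thm:REC}. We argue deterministically on the event of that theorem and write $\tau_*=\tau_*(\bu)$. Any $\bb$ with $\lambda\norm{\bb}_0\le4\delta$ has $\norm{\bb}_0\le s/\gamma$, so that $\norm{\bbeta-\bb}_0\le2s/\gamma$.

Define $d_k(\ba)=D_k(\by-\bX\ba)-\bz_k'(\bbeta-\ba)$. Then
\begin{equation}\label{eq:F}
F_\tau(\bb\mid\ba)=\E_K\left[\rho\left(\frac{\bz_k'(\bbeta-\bb)+d_k(\ba)}\tau\right)\right]+\lambda\norm{\bb}_0,
\end{equation}
which is non-increasing in $\tau$. On the segment $I_{k,i}$,
\begin{equation*}
y_t-\ba'\bx_t=\mu+(\bbeta-\ba)'\bx_{k,i}+u_t+(\bbeta-\ba)'(\bx_t-\bx_{k,i}).
\end{equation*}
The median is translation equivariant and $1$-Lipschitz in the supremum norm. Hence $\abs{d_k(\ba)}\le\abs{D_k(\bu)}+O_k(\bbeta-\ba)$. By \eqref{eq:E2}, for every positive $\tau\ge\tau_*$ and every $\ba$ with $\lambda\norm{\ba}_0\le4\delta$,
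\begin{equation}\label{eq:noise}
\Phi((\bbeta-\ba)/\tau)\le\delta_0\quad\Longrightarrow\quad\E_K[1\wedge\abs{d_k(\ba)}/\tau]\le2\gamma .
\end{equation}

\textit{Part 1: a small criterion certifies accuracy.} Let $\tau\ge\tau_*$ and $F_\tau(\ba)\le4\delta$. We claim that
\begin{equation}\label{eq:cert}
\Phi((\bbeta-\bb)/\tau)<\delta_0\qquad\text{whenever }F_\tau(\bb\mid\ba)\le4\delta .
\end{equation}
Consider first $\bb=\ba$. If the claim fails, there is $\tau'\ge\tau$ such that $\bw=(\bbeta-\ba)/\tau'$ has $\Phi(\bw)=\delta_0$. By \eqref{eq:E1}, \eqref{eq:rho}, \eqref{eq:F} and \eqref{eq:noise} at scale $\tau'$,
\begin{equation*}
10\delta-\gamma\le\E_K[\rho(\bz_k'\bw)]\le F_{\tau'}(\ba)+4\gamma\le4\delta+4\gamma,
\end{equation*}
which is impossible. So \eqref{eq:cert} holds for $\bb=\ba$, and the conclusion of \eqref{eq:noise} holds for $\ba$ at all scales $\tau'\ge\tau$. For general $\bb$, repeat the last display with $\bw=(\bbeta-\bb)/\tau'$ and $F_{\tau'}(\bb\mid\ba)$.

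\textit{Part 2: coordinate descent does not get stuck.} Let $\tau\ge\tau_*$ and $F_\tau(\ba)\le4\delta$, and let $\bb$ be the result of coordinate descent on $F_\tau(\cdot\mid\ba)$ from $\ba$. We show that $F_\tau(\bb)\le\delta$. Put $\bw=(\bbeta-\bb)/\tau$ and $e_k=d_k(\ba)/\tau$. Descent gives $F_\tau(\bb\mid\ba)\le4\delta$. By Part 1, $\Phi(\bw)<\delta_0$ and $\E_K[1\wedge\abs{e_k}]\le2\gamma$.

For each of the at most $2s/\gamma$ indices $j$ with $w_j\ne0$, consider replacing $b_j$ by $b_j+\theta(\beta_j-b_j)$. This subtracts $\theta w_jz_{k,j}$ from the argument of $\rho$ in \eqref{eq:F}. As the descent has stopped, each such move reduces the criterion by less than $\gamma\lambda$, and the reductions add up to at most $2\gamma$. For $\theta=\eta$, the penalty can rise only if $\beta_j\ne0$, so its changes add up to at most $s\lambda=\gamma$. For $\theta=1$, they add up to $\lambda(\norm{\bbeta}_0-\norm{\bb}_0)$. Therefore
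\begin{equation*}
\Gamma_\eta(\bw,\be)\le3\gamma,\qquad\Gamma_1(\bw,\be)\le3\gamma-\lambda\norm{\bb}_0 .
\end{equation*}
Comparison with \eqref{eq:E3} and \eqref{eq:E4} gives $\kappa_0\Phi(\bw)\le28\gamma$ and $\lambda\norm{\bb}_0\le4\gamma+C_2\sqrt{\Phi(\bw)}$.

If $\bb$ is instead a global minimizer to within $\gamma$, then $F_\tau(\bb\mid\ba)\le F_\tau(\bbeta\mid\ba)+\gamma\le6\gamma$. Part 1 and \eqref{eq:E1} then give $\kappa_0\Phi(\bw)\le11\gamma$ and $\lambda\norm{\bb}_0\le6\gamma$, without use of \eqref{eq:E3} or \eqref{eq:E4}.

In both cases, \eqref{eq:E1} and \eqref{eq:noise}, now with $\bb$ as the pilot, yield
\begin{equation*}
F_\tau(\bb)\le C_2\Phi(\bw)+5\gamma+\lambda\norm{\bb}_0\le C\sqrt\gamma .
\end{equation*}
We fix $\gamma$ so that the right side is at most $\delta$.

\textit{Part 3: conclusion.} Every pair $(\ba,\tau)$ entering Step 2 of the algorithm has $F_\tau(\ba)\le\delta$. For the first pair this follows from $\rho(x)\le x^2$, and for later pairs from Step 4. By \eqref{eq:rho}, $F_{\tau/2}(\ba)\le4\delta$. Part 2 shows that the algorithm cannot stop in Step 4 while $\tau/2\ge\tau_*$. Hence it stops with $\tau\le\bar\tau:=\underline\tau\vee2\tau_*$, and $F_{\bar\tau}(\hat\bbeta)\le\delta$. The sparsity bound follows, and \eqref{eq:cert} gives $\Phi((\bbeta-\hat\bbeta)/\bar\tau)<\delta_0\le1$.

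Each round starts from a criterion value of at most one, and each move reduces it by at least $\gamma^2/s$. A round therefore has $O(s)$ moves. As a function of one coordinate, the loss is piecewise quadratic with at most $4K$ knots. It can be minimized by sorting in $O(K\log K)$ operations, after which the result is compared with setting that coordinate to zero. This gives the operation count.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{Cor:rate}}]
Fix $A\ge1$ and put $x=A\sigma/\sqrt n$. Since $n\asymp\ell\asymp\ell_*\to\infty$, eventually $x\le\sigma/4$. If $\pm\med_{k,i}(\bu)>x$, then $\pm u_t>x$ at no fewer than $n/2$ dates of the segment. By Assumption \ref{ass:err} and Chebyshev's inequality, $\Prob(\abs{\med_{k,i}(\bu)}>x)\le2C_u/A^2$. Hence $\Prob(\abs{D_k(\bu)}>2x)\le4LC_u/A^2$.

By Markov's inequality, with probability at least $1-8LC_u/(\gamma A^2)$, at most $\gamma K/2$ blocks have $\abs{D_k(\bu)}>2x$. In that case $\tau_*(\bu)\le4x/\gamma$. Thus $\underline\tau\vee2\tau_*(\bu)=O_p(\sigma/\sqrt{\ell_*})$. As $s/N\le s/T\to0$, the result follows from Theorem \ref{Thm:upper} and \eqref{eq:scaling}.
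\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:lower}}]
By rescaling we may take $\sigma=1$. Let $\ell_0=A\ell_*$, with $A\ge1$ fixed below, and define $a_j>0$ by $\ell_0\varphi_j(\sqrt{\ell_0}\,a_j)=1/s$. Form $s$ disjoint groups of $g=\lfloor N/s\rfloor$ coordinates. Independently in each group, pick one index $j$ and one sign uniformly at random, and set $\beta_j=\pm a_j$. All other entries are zero. Every resulting $\bbeta$ has $\ell_0\Psi(\sqrt{\ell_0}\,\bbeta)=1$.

We first bound the information $\mathcal I=I(\bbeta;(\bX,\by))$. Additional observations can only increase it, so we extend the sample to a length below $2T$ that is a power of two. Let $Y_i$ and $\xi_i$ be the coefficients of $\bX\bbeta$ and $\bu$ in the orthonormal Haar basis. The $\xi_i$ are i.i.d.\ standard normal and $\bbeta$ is independent of $\bX$. Hence
\begin{equation*}
\mathcal I=I(\bbeta;\by\mid\bX)\le I(\bX\bbeta;\by)\le\sum_iI(Y_i;Y_i+\xi_i).
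\end{equation*}
For each dyadic $p$, at most $4T/p$ basis vectors have a support of length $p$. For such a vector, summation by parts gives $Y_i=\sqrt p\sum_th_t\bbeta'\bepsilon_t$, where $\abs{h_t}\le1$ and the sum runs over the support. By \eqref{eq:max}, applied conditionally on $\bbeta$, and by \eqref{eq:scaling}, $Y_i$ satisfies the condition of Lemma \ref{Lemma:info} with $q=C_1(p/\ell_0)^{1+\alpha/2}$ if $p\le\ell_0$, and with $q=C_1(p/\ell_0)^2$ if $p>\ell_0$. Summing over dyadic $p$,
\begin{equation*}
\mathcal I\le\frac{CT}{\ell_0}\left(\sum_{p\le\ell_0}\Big(\frac p{\ell_0}\Big)^{\alpha/2}\log\frac{\ee\ell_0}p+\sum_{p>\ell_0}\frac{\ell_0}p\log\frac{\ee p}{\ell_0}\right)\le\frac CA\,s\log(\ee N/s).
\end{equation*}
Fix $A$ so that $\mathcal I\le s\log(\ee N/s)/16$.

Given $\tilde\bbeta$, decode each group by an index that maximizes $\lvert\tilde\beta_j\rvert/a_j$, together with the sign of $\tilde\beta_j$. Let $\Pi$ be the probability that at least half of the groups are decoded correctly. If the data were independent of $\bbeta$, this probability would be at most $2^s(2g)^{-s/2}=(g/2)^{-s/2}$. The data processing inequality gives
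\begin{equation*}
\Pi\,\frac s2\log(g/2)\le\mathcal I+\log2 .
\end{equation*}
Since $g\ge512$, each term on the right is at most $(s/8)\log(g/2)$. So $\Pi\le1/2$.

A wrongly decoded group contains an index with $\lvert\tilde\beta_j-\beta_j\rvert\ge a_j/2$. By \eqref{eq:scaling}, it contributes at least $1/(4s)$ to $\ell_0\Psi(\sqrt{\ell_0}(\tilde\bbeta-\bbeta))$. With probability at least $1/2$ this quantity is therefore at least $1/8$, and then $\ell_*\Psi(\sqrt{\ell_*}(\tilde\bbeta-\bbeta))\ge1/(8A^2)$. The supremum over $\bbeta$ is at least the average over the prior, which proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{Cor:serial}}]
Constants may now depend on $(c_B,C_B,d)$. It suffices to prove Theorem \ref{Thm:REC}, because the other two proofs use the regressors only through that result. Let $\bx_t^\circ$ have the truncated increments $\sum_{i\le\ell}\bB_i\bepsilon_{t-i}$, and let $\bz_k^\circ$ be its contrasts. For non-negative numbers $M_i$, the Cauchy--Schwarz inequality gives
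\begin{equation}\label{eq:CS}
1\wedge\Big(\sum_{i\ge0}M_i\Big)^2\le\sum_{i\ge0}1\wedge(i+2)^2M_i^2 .
\end{equation}
Applying \eqref{eq:max} to $(i+2)\bB_i'\bw$ at each lag $i$ shows that \eqref{eq:max} holds for the increments of $\bx_t^\circ$, with a larger constant. So does the upper bound in \eqref{eq:agg}.

For the lower bound, write these increments as $\bB\bepsilon_t-(\bv_t-\bv_{t-1})$, where $\bB=\sum_{i\le\ell}\bB_i$ and $\bv_t=\sum_{i<\ell}\sum_{i<j\le\ell}\bB_j\bepsilon_{t-i}$. For large $\ell$, the vectors $\bB\bepsilon_t$ satisfy Assumption \ref{ass:innov}, so the contrasts $\bz_k^*$ of their random walk satisfy \eqref{eq:agg}. By \eqref{eq:CS}, $\E[1\wedge(\bw'\bv_t)^2]\le C\Psi(\bw)$. As $\bz_k^*-\bz_k^\circ$ is the contrast of $\bv_t$,
\begin{equation*}
\E[1\wedge(\bw'(\bz_k^*-\bz_k^\circ))^2]\le2LC\Psi(\bw)=C\Phi(\bw)/n .
\end{equation*}
For $n$ above a constant, the lower bound in \eqref{eq:agg} therefore holds for $\bz_k^\circ$ when $\Phi(\bw)\le1$, and by monotonicity for all $\bw$.

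The odd-numbered blocks of increments of $\bx_t^\circ$ are i.i.d., and so are the even-numbered ones. Lemma \ref{Lemma:ULLN} applies to each half. For $\alpha>1$, Lemma \ref{Lemma:gain} uses only \eqref{eq:agg}. Hence, for large $L$ and $C_0$, \eqref{eq:E1}--\eqref{eq:E4} hold for $\bx_t^\circ$ with $\gamma/2$ in place of $\gamma$, except with probability $s/(2N)$.

It remains to remove the truncation. Let $\Xi$ be the sum, over all series and dates, of the absolute differences between the increments of $\bx_t$ and $\bx_t^\circ$. Since $\E\abs{\bv'\bepsilon_t}\le C\norm{\bv}_\alpha$, the condition on $\ell_*$ gives $\E\Xi\le CNT\sum_{i>\ell}\ee^{-c_Bi^d}\le N^{-4}$. Thus $\Xi\le N^{-2}$, except with probability $N^{-2}$. As $\Phi(\bw)\le1$ implies $\abs{w_j}\le1$, passing from $\bx_t^\circ$ to $\bx_t$ changes each random quantity in \eqref{eq:E1}--\eqref{eq:E4} by at most $4N\Xi\le4/N$. This is below $\gamma/2$, because $N\ge\ell_*$ exceeds a large constant.
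\end{proof}

\end{document}
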